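# ACMo as Adagrad: The Adaptivity Exponent of Angle-Calibrated Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

The angle-calibrated moment method (ACMo) of Huang et al. rescales its momentum to the length of the current gradient, and is meant to deliver the benefit of second moments without storing them. We ask whether it preconditions at all. We feed it Gaussian gradients that have unit noise in $r$ directions and a small second moment $v$ in the others. Its long-run mean step is then the mean gradient times a factor of order $v^{-p}$, with an explicit exponent $p$ that depends on $r$ and on the momentum parameter $\beta$. For $r=1$ there are three phases. Up to $\beta=(\sqrt5-1)/2$ there is no polynomial gain, as for SGD-momentum. Between this value and $1/\sqrt2$, the exponent runs through the range $(0,1/2)$ of Padam. Above $1/\sqrt2$, and so at the default $\beta=0.9$, it equals Adagrad's exponent $1/2$. No rule for the momentum coefficient under the same norm budget has a larger exponent. For $r\ge3$, the descent condition behind ACMo excludes any polynomial gain.

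## 1 Introduction

Adagrad [2] and Adam [3] divide the gradient by the square root of its second moment. Directions with small gradients then make progress at a rate comparable to directions with large ones. Padam [4] replaces the square root by a power $p\in(0,1/2]$. SGD-momentum has $p=0$, since it multiplies the mean gradient by the same factor in every direction.

Huang et al. [1] proposed ACMo in order to obtain the advantages of second moments from a first moment alone. Its update is

$$
m_t=g_t+\beta\,\frac{\|g_t\|}{\|m_{t-1}\|}\,m_{t-1},\qquad \theta_{t+1}=\theta_t-\alpha m_t. \tag{1}
$$

They motivate it by an analogy with full-matrix Adagrad and run it with $\beta=0.9$. Their convergence theorem concerns a safeguarded version with $\beta\le1/50$, and its rate is one that plain SGD also attains. The connection with second moments therefore remains an analogy.

There is reason to doubt the analogy. The vector $m_t$ is a sum of past gradients with scalar weights, and all directions receive the same weights. *Does ACMo nevertheless rescale its steps by a power of the second moment, and if so, by which power?*

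We answer this question for gradients with two scales, which is the simplest setting where preconditioning matters. The noise is large in $r$ *loud* directions, and the gradient is small in the remaining *quiet* directions. Our contributions are as follows.

- We determine the exponent of ACMo (Theorem 4.1 and Proposition 4.2). With one loud direction, ACMo passes from SGD through Padam to Adagrad as $\beta$ grows, with transitions at $(\sqrt5-1)/2$ and $1/\sqrt2$. Where the exponent is positive, we prove matching upper and lower bounds on the signed mean step.
- We prove that ACMo has the largest exponent among all rules with the same norm budget. With three or more equally loud directions, no rule satisfying the descent condition of [1] has a positive exponent (Theorem 4.3).
- On a noisy quadratic with one stiff direction and a small step size, the default ACMo converges on a time scale that does not grow with the condition number (Corollary 5.1).

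**Notations.** Norms are Euclidean. We write $\operatorname{dir}v=v/\|v\|$, with $\operatorname{dir}0=0$, and $|v|_+=1+\|v\|$. The space is $\mathbb R^d=\mathbb R^r\times\mathbb R^k$ with $r,k\ge1$, and $Q$ is the projection onto $\mathbb R^k$. The positive constants $c,C$ may change from line to line, and $X\asymp Y$ means $cY\le X\le CY$. Unless stated otherwise, constants depend only on $r$, $\beta$ and the exponents in the formula.

## 2 Related Work

**Preconditioning without Second Moments.** It is known that a nonlinear function of a noisy gradient can precondition on average. The mean step of signSGD divides each coordinate by its noise level [5, 6], and related effects have been studied for Muon [7, 8]. These methods apply a map tied to a coordinate system or to a matrix shape. ACMo commutes with every rotation of $\mathbb R^d$ and stays in the cone spanned by its past gradients. We know of no earlier proof of Adagrad's scaling for a single-buffer method of this kind.

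**Multiplicative Noise.** Kesten [9] and Goldie [10] showed that the tails of a random affine recursion with multiplier $A$ are governed by the root of $\mathbb EA^q=1$. In optimization, this has been used to explain heavy tails of SGD iterates [11, 12]. Here the multiplier comes from the optimizer itself and is present even on a linear objective. We borrow the exponential change of measure, and the use of differences of $\kappa$-th powers, from this theory.

**Weak Perturbations of Invariant Subspaces.** Fractional powers of a weak additive noise appear in Nakao's study of random multiplicative processes [13]. They also appear in the Derrida–Hilhorst singularity [14], proved in [15], and our treatment of the middle phase follows the two-scale idea of those works. For a repelling invariant set, the role of the second zero of the moment function goes back to Baxendale and Stroock [16]; see also [17]. The Adagrad phase is repelling, and there the size of the momentum does not settle the question. The unperturbed dynamics conserves the quiet direction, so we must determine how a vanishing perturbation selects it.

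## 3 The Adaptivity of ACMo

We study (1) with $m_0=0$, reading $m_0/\|m_0\|$ as $0$. This is Algorithm 1 of [1] without constraints, with $\delta_t=0$, and with the choice $\Psi(\hat\beta_t,\hat\beta_{t-1})=\hat\beta_t$ used in its experiments.

### 3.1 Mean Steps Reveal the Preconditioner

When the step size is small, the momentum equilibrates before the parameters move appreciably. The optimizer then follows its mean step under a fixed gradient law. We take the law

$$
g=(a,\ \epsilon B),\qquad a\sim\mathcal N(0,I_r),\qquad B=se+\sigma N,\qquad N\sim\mathcal N(0,I_k/k). \tag{2}
$$

Here $a$ and $N$ are independent, $e\in\mathbb R^k$ is a unit vector, $s\in(0,1)$, and $\sigma=\sqrt{1-s^2}$. This describes the floor of a narrow valley. The loud directions carry only noise. The quiet block has second moment $\mathbb E\|Qg\|^2=\epsilon^2$, of which a fraction $s^2$ is signal. The algorithm is not told the decomposition, and rotating it changes nothing.

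For $\beta<1$, Lemma A.1 shows that almost surely

$$
\frac1T\sum_{t=1}^Tm_t\longrightarrow\Gamma\,\mathbb Eg
$$

for a deterministic scalar $\Gamma$, which we call the *gain*. For comparison, SGD-momentum has gain $1/(1-\beta)$, and full-matrix Padam with exact second moments has mean step

$$
(\mathbb Egg^{T})^{-p}\,\mathbb Eg=\epsilon^{-2p}\,(s^2+\sigma^2/k)^{-p}\,\mathbb Eg .
$$

Its gain is exactly $\epsilon^{-2p}$ if $k=1$, or if one second moment is kept for the whole quiet block. Thus $\Gamma\asymp\epsilon^{-2p}$ identifies the adaptivity exponent $p$, and $\Gamma\asymp1/\epsilon$ is the scaling of Adagrad.

### 3.2 Cancellation in Loud Directions Amplifies Quiet Ones

This subsection motivates the exponent; the proofs are in the appendix. The direction $u_t=\operatorname{dir}m_t$ is a Markov chain on the unit sphere,

$$
u_t=\operatorname{dir}(\operatorname{dir}g_t+\beta u_{t-1}).
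$$

When the new gradient opposes the momentum, their loud parts partly cancel, and the normalization enlarges the quiet part $y_t=Qu_t$. While $y_t$ is small, each step multiplies it by approximately

$$
A=\frac{\beta}{\sqrt{1+\beta^2+2\beta\zeta}}, \tag{3}
$$

where $\zeta$ is one coordinate of a uniform unit vector in $\mathbb R^r$. For $r=1$ and $\beta=0.9$, the multiplier is $9$ or $9/19$ with equal probability. Define

$$
\Lambda(q)=\mathbb EA^q,\qquad \kappa=\max\{q\in[0,1]:\Lambda(q)\le1\},\qquad p(r,\beta)=\frac{1-\kappa}{2}. \tag{4}
$$

If $\mathbb EA<1$, an input of size $\epsilon$ dies out in mean. If $\mathbb E\log A<0<\log\mathbb EA$, it reaches size one with probability about $\epsilon^\kappa$, and these bursts dominate the mean. If $\mathbb E\log A>0$, the quiet part is typically of size one however small $\epsilon$ is. In this last phase its direction changes only during rare returns to size $\epsilon$. The main work is to prove that these returns align it with the mean gradient in proportion to $s$.

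## 4 Theoretical Results

**Assumption 1.** The gradients $g_1,g_2,\dots$ are independent with law (2), and $0<\epsilon\le1$.

**Theorem 4.1.** *Suppose Assumption 1 holds, $0<\beta<1$, and $(r,\beta)\ne(1,1/\sqrt2)$. Let $p=p(r,\beta)$.*

1. *If $p>0$, there are constants $c,C>0$ depending only on $r$ and $\beta$ with the following property. For every $k$ and every compact $I\subset(0,1)$, there is $\epsilon_0>0$ such that*
$$
c\,\epsilon^{-2p}\le\Gamma\le C\,\epsilon^{-2p}\qquad\text{for all } s\in I,\ \epsilon\le\epsilon_0 .
$$
2. *If $p=0$, then $|\Gamma|\le C_\delta\,\epsilon^{-\delta}/s$ for every $\delta>0$.*

In the first case, the mean step points along $\mathbb Eg$ and has length of order

$$
\frac{\|\mathbb Eg\|}{(\mathbb E\|Qg\|^2)^{p}} .
$$

The constants do not depend on $s$. The denominator is therefore the uncentered second moment, as in Adagrad and Adam, and could not be replaced by the variance.

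**Proposition 4.2.** *The exponent $p(r,\beta)$ is continuous and nondecreasing in $\beta\in(0,1)$.*

1. *For $r=1$, it is $0$ when $\beta\le(\sqrt5-1)/2$ and $1/2$ when $\beta\ge1/\sqrt2$. In between, it is the unique solution in $(0,1/2)$ of*
$$
\Big(\frac{\beta}{1+\beta}\Big)^{1-2p}+\Big(\frac{\beta}{1-\beta}\Big)^{1-2p}=2 .
$$
2. *For $r=2$, it is positive exactly when $\beta$ exceeds the root $\beta_2\approx0.793$ of $\sum_{j\ge0}\binom{2j}{j}^2\beta^{2j+1}/16^j=1$. It stays below $1/2$ and tends to $1/2$ as $\beta\to1$.*
3. *For $r\ge3$, it is $0$. This also holds at $\beta=1$.*

Some rounded values are given below.

| | $\beta=0.6$ | $\beta=0.65$ | $\beta=0.7$ | $\beta=0.9$ |
|---|---|---|---|---|
| $r=1$ | 0 | 0.23 | 0.47 | 1/2 |
| $r=2$ | 0 | 0 | 0 | 0.33 |
| $r\ge3$ | 0 | 0 | 0 | 0 |

One might hope to improve the last row by choosing the coefficient more carefully. A *calibrated rule with budget $\beta$* is any recursion

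$$
m_t=g_t+\beta_t\|g_t\|\operatorname{dir}m_{t-1},\qquad m_0=0,
$$

in which $\beta_t\in[0,\beta]$ is a measurable function of $g_1,\dots,g_t$. The function may depend on the law (2). This class includes the versions of ACMo with $\delta_t>0$ or with the safeguard $\Psi$ used in the theorem of [1]. Budget $1$ is exactly the condition imposed in [1, Section 3.2] to guarantee descent on the current mini-batch.

**Theorem 4.3.** *Suppose Assumption 1 holds. Let $0<\beta<1$, or let $\beta=1$ and $r\ge3$. For every $q<1-2p(r,\beta)$, there is $C=C(r,\beta,q)$ such that every calibrated rule with budget $\beta$ satisfies*

$$
\sup_t\mathbb E\|Qm_t\|\le C\epsilon^{q}.
$$

Since $\|\mathbb Eg\|=s\epsilon$, no such rule has a gain larger than $\epsilon^{-2p-o(1)}$ at fixed $s$. By Theorem 4.1, the constant choice $\beta_t=\beta$ attains this exponent, except possibly at the one excluded point. For $r\ge3$, the descent condition itself prevents adaptivity, even for a rule that knows the covariance.

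The range $\beta\le1/50$ analyzed in [1] has exponent $0$ for every $r$. With one loud direction, the analysis and the experiments of [1] thus concern different phases of the method.

## 5 A Noisy Quadratic Task

We report no numerical experiments. Instead we prove a consequence for moving parameters in the noisy quadratic model [18]. Let

$$
f(\theta)=\tfrac12\theta^T\mathbf H\theta,\qquad \mathbf H=\operatorname{diag}(I_r,\mu I_k),\qquad g_t=\mathbf H\big(\theta_t+(a_t,N_t)\big),
$$

where $(a_t,N_t)$ are independent copies of the noise in (2). The condition number is $1/\mu$. Start ACMo at $\theta_1=(0,e)$, fix $b\in(0,1)$, and let $T$ be the first time that $\|\theta_t\|\le b$.

**Corollary 5.1.** *Let $r$ and $\beta$ be as in Theorem 4.1(1). For every sufficiently small $\mu$, depending on $r,\beta,k,b$, the time $\alpha T$ converges in probability as $\alpha\to0$ to a number*

$$
T_*\asymp\mu^{-(1-2p)}\log(1/b).
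$$

*In particular, $T_*\asymp\log(1/b)$ for $r=1$ and $\beta=0.9$.*

The corresponding time for SGD-momentum is $(1-\beta)\mu^{-1}\log(1/b)$. The improvement does not come from longer steps, because ACMo always has $\|m_t\|\le2\|g_t\|$. The limit $\alpha\to0$ is taken first, so the corollary compares time scales at a common small step size. It is not an iteration bound for a tuned step size.

## 6 Conclusion

With one dominant noise direction and its default parameter, ACMo reproduces Adagrad's square-root scaling using a single momentum vector. With two equally loud directions it is partially adaptive. With three or more, no rule that obeys its descent condition has a polynomial gain.

These statements concern the two-scale Gaussian model. We have not treated general spectra, a nonzero mean in the loud block, or the joint limit $s,\epsilon\to0$. The lower bound at $(r,\beta)=(1,1/\sqrt2)$ and the endpoint $\beta=1$ for $r\le2$ also remain open.

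## A Some Important Lemmas

Write the current direction as $u=(u^{L},y)$, and let $\rho=\|y\|$. For a fresh gradient $g=(a,\epsilon B)$, put

$$
\xi=\operatorname{dir}g,\qquad \omega=(\operatorname{dir}a,0),\qquad \tau=\frac1{\beta\|a\|},\qquad W=\tau B .
$$

The angle $\psi$ between $\xi$ and $\omega$ satisfies $\tan\psi=\epsilon\beta\|W\|$. Let $\zeta$ be the cosine of the angle between $a$ and $u^L$, using any fixed unit vector if $u^L=0$. By rotation invariance, $\zeta$ has the law in (3), and $\zeta,\tau,N$ are independent of each other and of the past.

We have $\mathbb E\tau^q<\infty$ for every real $q<1$. Hence $\|W\|\le\tau(1+\|N\|)$ has moments of every order in $(0,1)$, uniformly in $s$. We often use

$$
\|\operatorname{dir}v-\operatorname{dir}v'\|\le2\min\{1,\ \|v-v'\|/\|v\|\}. \tag{5}
$$

The *unperturbed chain* is $\bar u_t=\operatorname{dir}(\omega_t+\beta\bar u_{t-1})$, which corresponds to $\epsilon=0$. Its quiet part evolves by $y\mapsto A(\rho)y$, where

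$$
A(\rho)=\frac{\beta}{\|\omega+\beta u\|}=\beta\Big(1+\beta^2+2\beta\sqrt{1-\rho^2}\,\zeta\Big)^{-1/2},\qquad A(0)=A .
$$

For $\beta<1$, all multipliers lie in $\mathcal I=[\beta/(1+\beta),\ \beta/(1-\beta)]$.

**Lemma A.1.** *For $\beta<1$, the chain $u_t$ converges in law to a unique stationary law $\pi$. The gain exists and equals*

$$
\Gamma=1+\frac{\beta\,\mathbb E\|g\|}{s\epsilon}\,\mathbb E_\pi\langle y,e\rangle. \tag{6}
$$

*Proof.* The map $\xi\mapsto\operatorname{dir}(\xi+\beta u)$ is a bijection of the sphere and is Lipschitz uniformly in $u$. The density of $\xi$ is bounded below. So the transition kernel dominates a fixed multiple of the uniform law, which is Doeblin's condition.

The conditional mean of $m_t$ is $\mathbb Eg+\beta\,\mathbb E\|g\|\,u_{t-1}$, and its variance is bounded. The ergodic theorem and the martingale strong law give the limit $\mathbb Eg+\beta\,\mathbb E\|g\|\,\mathbb E_\pi u$. By uniqueness, $\pi$ is invariant under orthogonal maps that preserve the two blocks and fix $(0,e)$. Hence $\mathbb E_\pi u$ is a multiple of $(0,e)$. ∎

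**Lemma A.2.** *Let $0<q<1$ and $0<\rho\le1$. Then $\mathbb EA(\rho)^q\le\Lambda(q)$ for $\beta\le1$. If $\beta<1$, then*

$$
\Lambda(q)-\mathbb EA(\rho)^q\asymp\rho^2,\qquad \mathbb EA(\rho)^{-q}>\Lambda(-q),\qquad |A(\rho)-A|\le C\rho^2 .
$$

*Proof.* The function $x\mapsto\mathbb E(1+\beta^2+2\beta x\zeta)^{-q/2}$ is even and convex on $[-1,1]$. For $\beta<1$ it is smooth and strictly convex, and with exponent $+q/2$ it is strictly concave. Compare $x=1$ with $x=\sqrt{1-\rho^2}$, noting that $1-x\asymp\rho^2$. The last bound follows from the mean value theorem. ∎

**Lemma A.3.** *Let $\beta<1$. Let $u_1$ and $\bar u_1$ be the true and unperturbed successors of $u$. Then $\|u_1-\bar u_1\|\le C\epsilon\|W\|$, and*

$$
Qu_1=A'(y+\epsilon W'),
$$

*where $A'\in\mathcal I$, $|A'-A(\rho)|\le C\epsilon\|W\|$, $\|W'\|\le\|W\|$ and $\|W'-W\|\le\epsilon\|W\|^2$.*

*Proof.* Take $A'=\beta/\|\xi+\beta u\|$ and $W'=W\cos\psi$. Both $\|\xi-\omega\|$ and $1-\cos\psi$ are at most $\psi\le\epsilon\|W\|$. Both $\|\xi+\beta u\|$ and $\|\omega+\beta u\|$ are at least $1-\beta$. ∎

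**Lemma A.4.** *Let $\beta<1$. Drive two unperturbed chains with nonzero quiet parts by the same $\omega_t$, and put $\Delta_t=\|\bar u_t-\bar u_t'\|^2/(\bar\rho_t\bar\rho_t')$. Then*

$$
\Delta_{t-1}-\Delta_t\ge\big(\|\omega_t+\beta\bar u_{t-1}\|-\|\omega_t+\beta\bar u'_{t-1}\|\big)^2 .
$$

*Proof.* Call the two norms $D$ and $D'$. Expanding the squares gives

$$
\|\bar u_t-\bar u_t'\|^2=\frac{\beta^2\|\bar u_{t-1}-\bar u'_{t-1}\|^2-(D-D')^2}{DD'},\qquad
\bar\rho_t\bar\rho_t'=\frac{\beta^2\bar\rho_{t-1}\bar\rho_{t-1}'}{DD'} .
$$

Divide, and use $\beta^2\bar\rho_{t-1}\bar\rho'_{t-1}\le1$. ∎

**Lemma A.5.** *In the setting of Theorem 4.3, let $0<q<\kappa$ and $\rho_t=\|Q\operatorname{dir}m_t\|$. Then $\sup_t\mathbb E\rho_t^q\le C\epsilon^q$.*

*Proof.* Put $h=\max\{1-\beta,\sqrt{1-\zeta^2}\}$. Then $\mathbb Eh^{-2q}<\infty$, either because $\beta<1$ or because $\zeta$ has a bounded density when $r\ge3$.

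For $0\le\beta'\le\beta$, we have $\|\xi+\beta'u\|\ge h\cos\psi$. This follows from the triangle inequality and from projecting the loud part orthogonally to $u^L$. Likewise $\|\omega+\beta u\|\ge h$. In particular, $m_t\ne0$ almost surely for $t\ge1$.

For unit $u$, the ratio $\beta'/\|\xi+\beta'u\|=1/\|\xi/\beta'+u\|$ is nondecreasing in $\beta'\in(0,1]$. With $u=u_{t-1}$ and $\rho=\rho_{t-1}$, we get

$$
\rho_t\le\frac{\sin\psi+\beta_t\rho}{\|\xi+\beta_tu\|}
\le\frac{\tan\psi}{h}+\frac{\beta\rho}{\|\xi+\beta u\|}
\le A(\rho)\rho+\frac{3\tan\psi}{h^2}.
$$

The last step uses $\|\xi-\omega\|\le2\sin\psi$. For $t=1$ we simply have $\rho_1=\sin\psi$. Take $q$-th powers and apply Lemma A.2 to obtain

$$
\mathbb E\rho_t^q\le\Lambda(q)\,\mathbb E\rho_{t-1}^q+C\epsilon^q .
$$

Finally $\Lambda(q)<1$, because $\Lambda$ is strictly convex, $\Lambda(0)=1$ and $\Lambda(\kappa)\le1$. ∎

**Lemma A.6.** *Let $X=v+\varsigma N$ with $\varsigma>0$, and put $\Phi_\varsigma(v)=\mathbb E\langle\operatorname{dir}X,e\rangle$. The following hold with constants independent of $k$.*

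1. *$\mathbb E\|X\|^{-q}\asymp(\|v\|+\varsigma)^{-q}$ for $0<q<1$, and also for $q=1$ if $k\ge2$.*
2. *If $0<q<1$, $\phi(\rho)\asymp\rho^q$, and $v=he$ with $h>0$, then $\mathbb E[\phi(\|X\|)\langle\operatorname{dir}X,e\rangle]\asymp h(h+\varsigma)^{q-1}$.*
3. *$0\le\partial_e\Phi_\varsigma(v)\le C/(\|v\|+\varsigma)$. If $\|v\|\le M\varsigma$, then $\partial_e\Phi_\varsigma(v)\ge c_M/\varsigma$.*
4. *$\Phi_\varsigma(v)=\chi(\|v\|/\varsigma)\langle\operatorname{dir}v,e\rangle$, where $0\le\chi\le1$ and $1-2/x\le\chi(x)\le Cx$.*

*Proof.* (1) The lower bound is Jensen's inequality. For the upper bound, choose $q'\in(q,1)$, or $q'=3/2$ if $q=1$. Anderson's inequality [19] states that $\mathbb P(\|v+\varsigma N\|\le x)\le\mathbb P(\|\varsigma N\|\le x)$. The chi-square moments $\mathbb E\|N\|^{-q'}$ are bounded in $k$, so $\mathbb E\|X\|^{-q'}\le C\varsigma^{-q'}$. This settles the case $\|v\|\le\varsigma$. Otherwise, Hölder's inequality gives

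$$
\mathbb E\|X\|^{-q}\le(2/\|v\|)^q+C\varsigma^{-q}\,\mathbb P(\varsigma\|N\|>\|v\|/2)^{1-q/q'}\le C\|v\|^{-q},
$$

since every positive moment of $\|N\|$ is bounded in $k$.

(2) Pair each point of the half-space $\langle x,e\rangle>0$ with its reflection. The density of $X$ is larger at the first point, so the expectation is monotone in $\phi$. We may therefore take $\phi(\rho)=\rho^q$. The derivative of $\|x\|^{q-1}\langle x,e\rangle$ along $e$ lies between $q\|x\|^{q-1}$ and $\|x\|^{q-1}$. Apply (1) and integrate from $0$ to $h$.

(3) For $k=1$, the derivative is $\sqrt{2/\pi}\,\varsigma^{-1}\exp(-v^2/2\varsigma^2)$. For $k\ge2$, it is $\mathbb E[\|X_\perp\|^2/\|X\|^3]$, where $X_\perp$ is the component orthogonal to $e$. The upper bound follows from (1). By Markov's inequality and (1) in dimension $k-1$, each of the events $\|X_\perp\|\ge c\varsigma$ and $\|X\|\le\|v\|+2\varsigma$ has probability at least $3/4$. This gives the lower bound.

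(4) Rotation invariance gives the formula with $\chi(x)=\Phi_1(xe)$. The bounds follow from (3) and inequality (5). ∎

## B Proofs in Section 4

### B.1 Proof of Theorem 4.1

Part 2 follows from (6) and Lemma A.5, since $\mathbb E_\pi\rho\le\mathbb E_\pi\rho^q\le C\epsilon^q$ for all $q\in(0,1)$.

For part 1, fix $k$ and $I$, and take any sequence with $\epsilon\to0$ and $s\to s_*$ in $I$. By (6), it suffices to find a subsequence along which

$$
\epsilon^{-\kappa}\,\mathbb E_\pi\langle y,e\rangle\to V,\qquad V\asymp s_*, \tag{7}
$$

with constants depending only on $r$ and $\beta$. We pass to subsequences without renaming them.

**The Padam phase: $0<\kappa<1$.** Here $\Lambda(\kappa)=1<\Lambda(1)$, and $\Lambda<1$ on $(0,\kappa)$.

*Step 1: the total response of the unperturbed chain.* For a chain started at $\bar u_0=u$, define

$$
\phi(\rho)=\sum_{t\ge0}\mathbb E\bar\rho_t,\qquad F(u)=\sum_{t\ge0}\mathbb E\langle\bar y_t,e\rangle=\phi(\rho)\langle\operatorname{dir}y,e\rangle .
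$$

Lemma A.2 gives $\mathbb E\bar\rho_t\le\mathbb E\bar\rho_t^{\kappa}\le\mathbb E\bar\rho_t^{\kappa/2}\le\Lambda(\kappa/2)^t$, so the sums converge. The same lemma gives

$$
\mathbb E\bar\rho_t^\kappa-\mathbb E\bar\rho_{t+1}^\kappa\asymp\mathbb E\bar\rho_t^{\kappa+2},\qquad
\mathbb E\bar\rho_{t+1}-\mathbb E\bar\rho_t\ge(\Lambda(1)-1)\mathbb E\bar\rho_t-C\,\mathbb E\bar\rho_t^3 .
$$

Summing the first relation gives $\sum_t\mathbb E\bar\rho_t^{\kappa+2}\asymp\rho^\kappa$, and hence $\phi(\rho)\ge c\rho^\kappa$. Summing the second gives $\phi(\rho)\le C\sum_t\mathbb E\bar\rho_t^3\le C\rho^\kappa$.

By Lemma A.4, $\Delta_t\le\Delta_0$. The Cauchy–Schwarz inequality then yields

$$
|F(u)-F(u')|\le\sqrt{\Delta_0\,\phi(\rho)\phi(\rho')}\le C\|u-u'\|(\rho\rho')^{(\kappa-1)/2}.
$$

Use this when $\min(\rho,\rho')\ge\|u-u'\|$, and use $|F|\le C\rho^\kappa$ otherwise. In both cases,

$$
|F(u)-F(u')|\le C\|u-u'\|^\kappa . \tag{8}
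$$

*Step 2: the limit.* By the Arzelà–Ascoli theorem, $\epsilon^{-\kappa}\phi(\epsilon\rho)\to\phi_*(\rho)$ locally uniformly along a subsequence, with $\phi_*(\rho)\asymp\rho^\kappa$. The function $F_*(Y)=\phi_*(\|Y\|)\langle\operatorname{dir}Y,e\rangle$ is $\kappa$-Hölder by (8). Rescaling the identity $\phi(\rho)=\rho+\mathbb E\phi(A(\rho)\rho)$ and using $\kappa<1$ gives

$$
\mathbb EF_*(AY)=F_*(Y)\qquad\text{for each fixed }Y. \tag{9}
$$

Under $\pi$, the variables $y/\epsilon$ are tight by Lemma A.5. By Lemma A.3, any limit $Y$ has the same law as $A(Y+W)$, where $Y,A,W$ are independent and $W$ has signal $s_*$. Since $\mathbb E\log A<0$, iteration shows that $Y$ is distributed as the almost sure limit of

$$
Y_n=\sum_{j=1}^nA_1\cdots A_jW_j .
$$

Now $\langle y,e\rangle=F(u)-\mathbb E[F(\bar u_1)\mid u]$. Stationarity therefore gives

$$
\mathbb E_\pi\langle y,e\rangle=\mathbb E[F(u_1)-F(\bar u_1)].
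$$

By (8) and Lemma A.3, the integrand is at most $C\epsilon^\kappa\|W\|^\kappa$ in absolute value. We may thus pass to the limit. Using (9), the limit in (7) exists and equals

$$
V=\mathbb E[F_*(Y+W)-F_*(Y)].
$$

*Step 3: the size of $V$.* The variable $Y_{n+1}$ has the law of $A(Y_n+W)$. By (9) and dominated convergence, $\mathbb EF_*(Y_{n+1})-\mathbb EF_*(Y_n)\to V$. Hence $V=\lim_n n^{-1}\mathbb EF_*(Y_n)$.

In this step, put $w_j=A_1\cdots A_j\tau_j$, $S_n=\sum_{j\le n}w_j$ and $R_n=(\sum_{j\le n}w_j^2)^{1/2}$, and let $\sigma_*=\sqrt{1-s_*^2}$. Given the weights, $Y_n$ has the law of $s_*S_ne+\sigma_*R_nN$. Also $R_n\le s_*S_n+\sigma_*R_n\le2S_n$. Lemma A.6(2) gives

$$
cs_*\,\mathbb ES_n^\kappa\le\mathbb EF_*(Y_n)\le Cs_*\,\mathbb E[S_nR_n^{\kappa-1}]\le Cs_*\sum_{j\le n}\mathbb Ew_j^\kappa=Cs_*\,n\,\mathbb E\tau^\kappa .
$$

The limit $S_\infty$ is finite almost surely, because $\sum_j\mathbb Ew_j^{\kappa/2}<\infty$. With an independent $\tau$, the identity $\Lambda(\kappa)=1$ and concavity give

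$$
\mathbb ES_{n+1}^\kappa-\mathbb ES_n^\kappa=\mathbb E[(S_n+\tau)^\kappa-S_n^\kappa]\ge\mathbb E[(S_\infty+\tau)^\kappa-S_\infty^\kappa]>0 .
$$

So $\mathbb ES_n^\kappa\ge cn$, and (7) follows.

**The Adagrad phase: $\kappa=0$.** By Proposition 4.2, we have $r=1$ and $1/\sqrt2<\beta<1$. Then $\mathbb E\log A>0$ and $\Lambda(-1)=1/\beta>1$. Hence there is a unique $\gamma\in(0,1)$ with $\Lambda(-\gamma)=1$, and $\Lambda(-q)<1$ for $0<q<\gamma$. Put $\eta=(1-\gamma)/4$, and from now on let

$$
w_n=\frac{\tau_n}{A_1\cdots A_{n-1}},\qquad S=\sum_{n\ge1} w_n,\qquad R=\Big(\sum_{n\ge1} w_n^2\Big)^{1/2},\qquad Z=\sum_{n\ge1} w_nB_n .
$$

These series converge almost surely, since $\sum_n\mathbb Ew_n^{\gamma/2}<\infty$. Given the weights, $Z$ has the law of $sSe+\sigma RN$. Define

$$
H(Y)=\mathbb E\langle\operatorname{dir}(Y+Z),e\rangle,\qquad K(Y)=H(Y)-\langle\operatorname{dir}Y,e\rangle .
$$

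We can write $Z=W_1+Z'/A_1$, where $Z'$ has the law of $Z$ and is independent of $(A_1,W_1)$. Therefore

$$
H(Y)=\mathbb EH(A(Y+W)). \tag{10}
$$

The estimates used below are proved in Section B.2.

*Step 1: the limiting law.* By Lemmas B.2 and B.3, along a subsequence $y$ converges in law to $\rho z$. Here $\rho\in(0,1]$ and the unit vector $z$ are independent. The law $\nu$ of $\rho$ depends only on $\beta$. Let $\lambda$ be the law of $z$, and put $\ell=\int\langle z,e\rangle\,d\lambda$. Then $V=\ell\int\rho\,d\nu$, so we must show that $\ell\asymp s_*$.

*Step 2: a balance equation at order $\epsilon^\gamma$.* Let $Y=y/\epsilon$ under $\pi$. Stationarity, Lemma A.3 and (10) give

$$
0=\underbrace{\mathbb E\big[H(A'(Y+W'))-H(A(Y+W'))\big]}_{T_1}+\underbrace{\mathbb E\big[H(A(Y+W'))-H(A(Y+W))\big]}_{T_2}.
$$

For $T_2$, condition on $Y$. Lemma B.4(2) bounds the conditional mean of the absolute difference by $C\,\mathbb E(\epsilon\|W\|^2)^\eta\le C\epsilon^\eta$. Comparing both terms with $H(AY)$, Lemma B.4(4) also bounds it by $C|Y|_+^{-\gamma-\eta}$. For $0<q<\gamma$, a weighted geometric mean of these two bounds is at most $C\epsilon^{\eta^2}|Y|_+^{-q}$. Lemma B.2 then gives $|T_2|\le C\epsilon^{q+\eta^2}$. Taking $q$ close to $\gamma$ shows that $T_2=o(\epsilon^\gamma)$.

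For $T_1$, Lemmas A.2 and A.3 give $|A'-A|\le C(\epsilon+\rho)|W|_+$. Also $|Y|_+\le|Y+W'|_+|W|_+$. By Lemma B.4(3), the integrand of $\epsilon^{-\gamma}T_1$ is bounded in absolute value by

$$
C\,|W|_+^{\gamma+\eta}\,(\epsilon+\rho)^{\eta-\gamma}.
$$

The two factors are independent. By Lemma B.2 and $\gamma+\eta<1$, their product has a bounded moment of some order greater than one. It is therefore uniformly integrable.

Put $K_\epsilon(y)=\epsilon^{-\gamma}K(y/\epsilon)$. The two arguments in $T_1$ have the same direction, so

$$
\epsilon^{-\gamma}T_1=\mathbb E\big[K_\epsilon(A'(y+\epsilon W'))-K_\epsilon(A(y+\epsilon W'))\big].
$$

By Lemma B.4(1), along a subsequence $K_\epsilon\to K_*$ locally uniformly on $\mathbb R^k\setminus\{0\}$. Let $\bar K(\rho)=\int K_*(\rho z)\,d\lambda(z)$. Passing to the limit gives

$$
J(\bar K)=0,\qquad\text{where}\quad J(h)=\int\mathbb E\big[h(A(\rho)\rho)-h(A\rho)\big]\,d\nu(\rho). \tag{11}
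$$

*Step 3: the balance determines $\ell$.* By (10) and Lemma B.4(4), we have $|\mathbb EK(AY)-K(Y)|\le C|Y|_+^{-\gamma-\eta}$ for each fixed $Y$. Hence $\mathbb E\bar K(A\rho)=\bar K(\rho)$. Together with Lemma B.4(3), this puts $\bar K$ in the space $\mathcal H$ of Lemma B.5.

Apply Lemma B.6 with $x=\epsilon/\rho$. If $\ell<c_0s_*$, then $\bar K(\rho)\ge c_1s_*\rho^{-\gamma}$ for all $\rho>0$, so $J(\bar K)>0$ by Lemma B.5. If $\ell>C_0s_*$, the same argument applied to $-\bar K$ gives $J(\bar K)<0$. Both contradict (11). Thus $c_0s_*\le\ell\le C_0s_*$, with constants depending only on $\beta$. This proves (7). ∎

### B.2 Some Lemmas for Theorem 4.1

Throughout this subsection, $r=1$ and $1/\sqrt2<\beta<1$. In Lemmas B.2 and B.4 we take $s\in I$, and constants may also depend on $k$ and $I$. Those two lemmas serve only to justify limits.

**Lemma B.1.** *For $x>0$, $U(x):=\sum_n\mathbb E\min\{1,xw_n\}\le Cx^\gamma$. For $x\ge1$, $\mathbb P(R\ge x)\ge cx^{-\gamma}$.*

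*Proof.* Let $L_n=-\log(A_1\cdots A_n)$, with $L_0=0$. Tilt the law of each multiplier by the density $A^{-\gamma}$, and write $\tilde{\mathbb E}$ for the new expectation. Then $L_n$ is a random walk with mean increment $-\Lambda'(-\gamma)>0$. Its expected number of visits to an interval of length one is bounded, uniformly in the interval. Therefore

$$
\sum_{n\ge0}\mathbb E\min\{1,x\exp L_n\}=x^\gamma\sum_{n\ge0}\tilde{\mathbb E}\min\big\{(x\exp L_n)^{-\gamma},(x\exp L_n)^{1-\gamma}\big\}\le Cx^\gamma .
$$

Replace $x$ by $x\tau$ and average over $\tau$ to obtain the first claim.

Under the original law, $\exp(\gamma L_n)$ is a martingale that tends to zero. Stop it when $\exp L_n$ first reaches or exceeds $x$. The stopped martingale is bounded by $Cx^\gamma$, so it stops with probability at least $cx^{-\gamma}$. The next $\tau$ is at least $1$ with a fixed positive probability, and then $R\ge x$. ∎

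**Lemma B.2.** *For $0<q<\gamma$, $\mathbb E_\pi(\epsilon+\rho)^{-q}$ is bounded uniformly in $\epsilon$ and $s\in I$.*

*Proof.* First consider the linear recursion $Y_j=A_j(Y_{j-1}+W_j)$ from a fixed $Y_0$. Its solution is

$$
Y_n=A_1\cdots A_n\Big(Y_0+\sum_{j\le n}w_jB_j\Big).
$$

Let $S_n$ and $R_n$ be the truncations of $S$ and $R$ to $n$ terms. Since $S_n\le\sqrt nR_n$ and $\tau_1\le R_n$,

$$
\|Y_0\|+\tau_1\le\frac{2\sqrt n}{\sigma}\big(\|Y_0+sS_ne\|+\sigma R_n\big).
$$

Condition on the $A_j$ and $\tau_j$, and apply Lemma A.6(1). This gives

$$
\mathbb E|Y_n|_+^{-q}\le Cn^{q/2}\Lambda(-q)^n\,|Y_0|_+^{-q}.
$$

Fix $n$ so that the coefficient is at most $1/4$.

Now let $\tilde Y_j=y_j/\epsilon$ be the true chain with the same start and the same inputs $(\zeta_j,\tau_j,N_j)$. The ratios $|Y_0|_+/|Y_n|_+$ and $|Y_0|_+/|\tilde Y_n|_+$ are both at most

$$
C^n\prod_{j\le n}\big(1+\tau_j(1+\|N_j\|)\big),
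$$

and the $q$-th power of this product is integrable. For fixed inputs, Lemmas A.2 and A.3 give by induction

$$
\rho_j\le C'(\epsilon+\rho_0),\qquad \|\tilde Y_j-Y_j\|\le C'(\epsilon+\rho_0)|Y_0|_+\qquad(j\le n),
$$

where $C'$ depends on the inputs but not on $Y_0$, $s$ or $\epsilon$. So the difference between the two ratios tends to zero as $\epsilon+\rho_0\to0$, uniformly in $Y_0$ and $s$.

By dominated convergence, there is $b>0$ such that $\mathbb E(\epsilon+\rho_n)^{-q}\le\frac12(\epsilon+\rho_0)^{-q}$ whenever $\epsilon+\rho_0\le b$. For all other starts, the bound on the ratio gives $\mathbb E(\epsilon+\rho_n)^{-q}\le Cb^{-q}$. Integrating against $\pi$ yields $\mathbb E_\pi(\epsilon+\rho)^{-q}\le2Cb^{-q}$. ∎

**Lemma B.3.** *The chain $\rho\mapsto A(\rho)\rho$ has a unique stationary law $\nu$ on $(0,1]$, and $\int\rho^{-q}d\nu<\infty$ for $q<\gamma$. In any weak limit of the stationary $y$ as $\epsilon\to0$ with $s\in I$, the norm has law $\nu$ and is independent of the direction.*

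*Proof.* Couple two unperturbed chains as in Lemma A.4. Since $r=1$, we have $|D^2-D'^2|=2\beta|\bar u^L_{t-1}-\bar u'^L_{t-1}|$, while $D+D'\le4$. Hence $\sum_t|\bar u^L_t-\bar u'^L_t|^2\le C\Delta_0$, and $|\bar\rho_t-\bar\rho_t'|\to0$. This proves uniqueness.

Weak limits exist by compactness. By Lemma A.3, any limit is stationary for $y\mapsto A(\|y\|)y$. By Lemma B.2, it has no atom at zero and has the stated moments. This recursion conserves $\operatorname{dir}y$. So, given any event of positive probability about the direction, the law of the norm is stationary and must equal $\nu$. ∎

**Lemma B.4.** *The following bounds hold.*

1. *$|K(Y)|\le C\|Y\|^{-\gamma}$ for $Y\ne0$. If also $\|Y'-Y\|\le\delta\|Y\|$ with $0<\delta\le1/4$, then $|K(Y')-K(Y)|\le C\delta^\eta\|Y\|^{-\gamma}$.*
2. *$|H(Y')-H(Y)|\le C\|Y'-Y\|^\eta$.*
3. *$|H(b'Y)-H(bY)|\le C|b'-b|^\eta|Y|_+^{-\gamma}$ for $b,b'\in\mathcal I$.*
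4. *$|H(Y+X)-H(Y)|\le C(|X|_+/|Y|_+)^{\gamma+\eta}$.*

*Proof.* (1) Put $x=1/\|Y\|$, $v=xY$, $v'=xY'$ and $z=xZ$. Since $\mathbb E\|B\|\le1$, subadditivity and Jensen's inequality give $\mathbb E\min\{1,\|z\|\}\le U(x)$. The first claim follows from (5) and Lemma B.1.

For the second, consider

$$
\mathcal D=\operatorname{dir}(v+z)-\operatorname{dir}v-\operatorname{dir}(v'+z)+\operatorname{dir}v' .
$$

If $\|z\|\le1/2$, the parallelogram with these four vertices stays at distance at least $1/4$ from the origin, so $\|\mathcal D\|\le C\delta\|z\|$. If $\|z\|>1/2$ and $\|v+z\|>\sqrt\delta$, then (5) gives $\|\mathcal D\|\le4\sqrt\delta$. With $h=\delta^{1/4}$, we obtain

$$
\mathbb E\|\mathcal D\|\le C\sqrt\delta\,U(x)+4\,\mathbb P(\|v+z\|\le h^2).
$$

Split the last event according to the size of $xR$.

- The event $xR\ge h$ has probability at most $U(x/h)$. On it, given the weights, each coordinate of $z$ has density at most $C/h$. The contribution is at most $ChU(x/h)$.
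- If $xR<h$, then every $xw_n<h$. The event $\|v+z\|\le h^2$ forces $\|z\|\ge1/2$. By Markov's inequality, the contribution is at most $2\mathbb E[xS;\,xR<h]\le2hU(x/h)$.

Finally, $hU(x/h)\le Ch^{1-\gamma}x^\gamma=C\delta^\eta x^\gamma$.

(2) By (5), the difference is at most $2\|Y'-Y\|^\eta\,\mathbb E\|Y+Z\|^{-\eta}$. By Lemma A.6(1) and $R\ge\tau_1$, the expectation is at most $C\,\mathbb E(\sigma\tau_1)^{-\eta}\le C$.

(3) For $\|Y\|\le1$, use part (2). For $\|Y\|>1$, the difference equals $K(b'Y)-K(bY)$. Use the second bound of part (1) if $|b'/b-1|\le1/4$, and the first bound otherwise.

(4) Since $|H|\le1$, we may assume $|X|_+<|Y|_+/8$. Then $\|Y\|\ge|Y|_+/2$ and $\delta=\|X\|/\|Y\|\le1/4$. By (5) and part (1), the difference is at most $2\delta+C\delta^\eta\|Y\|^{-\gamma}$. This suffices because $\gamma+\eta<1$. ∎

**Lemma B.5.** *Let $\mathcal H$ be the vector space of continuous functions $h$ on $(0,\infty)$ such that*

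$$
\mathbb Eh(A\rho)=h(\rho),\qquad |h(b'\rho)-h(b\rho)|\le C_h|b'-b|^\eta\rho^{-\gamma}\quad(b,b'\in\mathcal I).
$$

*If $h\in\mathcal H$ and $h(\rho)\ge c\rho^{-\gamma}$ for some $c>0$ and all $\rho$, then $J(h)>0$.*

*Proof.* For $h\in\mathcal H$, the integrand of $J(h)$ is bounded by $C\rho^{2\eta-\gamma}$ in absolute value. This is $\nu$-integrable, so $J$ is a linear functional on $\mathcal H$.

Suppose first that $h\ge0$, and put $h_M=\min\{h,M\}$. Stationarity of $\nu$ and Jensen's inequality give

$$
J(h_M)=\int\big(h_M(\rho)-\mathbb Eh_M(A\rho)\big)\,d\nu\ge0 .
$$

Truncation does not increase differences, so dominated convergence gives $J(h)\ge0$.

The function $\rho^{-\gamma}$ belongs to $\mathcal H$, and Lemma A.2 gives

$$
J(\rho^{-\gamma})=\int\rho^{-\gamma}\big(\mathbb EA(\rho)^{-\gamma}-1\big)\,d\nu>0 .
$$

Apply the nonnegative case to $h-c\rho^{-\gamma}$. ∎

**Lemma B.6.** *There are $c_0,c_1,C_0>0$, depending only on $\beta$, with the following property. Let $\lambda$ be a probability law on the unit sphere of $\mathbb R^k$, and put $\ell=\int\langle z,e\rangle d\lambda$. For all $s\in(0,1)$ and $x\in(0,1]$,*

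$$
\int K(z/x)\,d\lambda(z)\ \begin{cases}\ \ge c_1sx^\gamma&\text{if }\ell\le c_0s,\\[2pt] \ \le-c_1sx^\gamma&\text{if }\ell\ge C_0s.\end{cases}
$$

*Proof.* By Lemma A.6(4), the integral equals $G_1-\ell G_0$, where

$$
G_0=\mathbb E\Big[1-\chi\Big(\frac1{\sigma xR}\Big)\Big],\qquad
G_1=\mathbb E\int\big[\Phi_{\sigma xR}(z+sxSe)-\Phi_{\sigma xR}(z)\big]\,d\lambda(z).
$$

Both integrands are nonnegative.

*Bounds on $G_0$.* Lemmas A.6(4) and B.1 give $G_0\le2\mathbb E\min\{1,xS\}\le2U(x)\le Cx^\gamma$. If $\sigma\ge1/2$, the integrand is at least $1/2$ once $xR$ exceeds a large constant. In that case Lemma B.1 also gives $G_0\ge cx^\gamma$.

*Lower bound on $G_1$ when $\ell\le1/2$.* Restrict to the event $xR\ge32$, which has probability at least $cx^\gamma$, and put $b=1/(xR)$. By scaling, monotonicity along $e$, and $S\ge R$, the inner integral is at least

$$
\int\big[\Phi_\sigma(bz+se)-\Phi_\sigma(bz)\big]\,d\lambda(z).
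$$

If $\sigma\ge1/32$, this is at least $cs$ by Lemma A.6(3). If $\sigma<1/32$, then $s\ge1/2$, and (5) gives $\Phi_\sigma(bz+se)\ge1-2(b+\sigma)/s\ge3/4$. The second term integrates to $\chi(b/\sigma)\ell\le1/2$, so the integral is at least $1/4$. In both cases $G_1\ge csx^\gamma$.

*Upper bound on $G_1$ when $\sigma\ge1/2$.* We claim that the difference inside $G_1$ is at most $CsxS/\max\{1,xR\}$. If $xR\ge1$, this follows from Lemma A.6(3). If $xR<1$ and $sxS\le1/2$, it follows from the same lemma, since the segment from $z$ to $z+sxSe$ has norm at least $1/2$. In the remaining case it follows from $|\Phi|\le1$. Since $w_n\le R$,

$$
\frac{xS}{\max\{1,xR\}}\le\sum_n\min\{1,xw_n\},
$$

and hence $G_1\le CsU(x)\le Csx^\gamma$.

Choosing $c_0\le1/2$ small gives the first claim. For the second, choose $C_0\ge2$ large. The condition $C_0s\le\ell\le1$ then forces $\sigma\ge1/2$, so both required bounds apply. ∎

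### B.3 Proof of Proposition 4.2

The function $(\Lambda(q)-1)/q$, extended by $\mathbb E\log A$ at $q=0$, is jointly continuous in $(q,\beta)$ and strictly increasing in $q$. It also increases with $\beta$, because $A=(\beta^{-2}+2\zeta\beta^{-1}+1)^{-1/2}$ does. This gives continuity and monotonicity of $p$. It also shows that $p=0$ exactly when $\mathbb EA\le1$, and that $p=1/2$ exactly when $\mathbb E\log A\ge0$.

For $r=1$, we have $A=\beta/(1\pm\beta)$ with equal probability. Thus

$$
\mathbb EA=\frac{\beta}{1-\beta^2},\qquad \mathbb E\log A=\frac12\log\frac{\beta^2}{1-\beta^2},
$$

which gives part 1.

For $r=2$, write $A=\beta/|1+\beta z|$ with $z$ uniform on the complex unit circle. Parseval's identity for $(1+\beta z)^{-1/2}$ shows that $\mathbb EA$ is the stated series, which increases from $0$ to $\infty$. The mean value property gives $\mathbb E\log A=\log\beta<0$. At $\beta=1$ we have $\mathbb E\log A=0$, so $\Lambda(q)>1$ for every $q>0$ by Jensen's inequality. Monotone convergence then shows that $\kappa\to0$ as $\beta\to1$.

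For $r\ge3$, let $z$ be a uniform unit vector in $\mathbb R^r$. The function $v\mapsto\mathbb E\|z+v\|^{-1}$ is radial and superharmonic, so it is at most its value $1$ at the origin. Hence $\mathbb EA\le\beta\le1$. ∎

### B.4 Proof of Theorem 4.3

For $q\le0$, use $\|m_t\|\le2\|g_t\|$. For $0<q<\kappa$, the gradient $g_t$ is independent of $\rho_{t-1}$, and $\rho_{t-1}\le\rho_{t-1}^q$. Lemma A.5 gives

$$
\mathbb E\|Qm_t\|\le\epsilon+\mathbb E\|g\|\cdot\mathbb E\rho_{t-1}\le C\epsilon^q .
$$

This proves the theorem. ∎

## C Proof in Section 5

We prove Corollary 5.1 by the standard averaging argument based on a Poisson equation [20]. Fix $\mu$, and stop the iteration when $\|\theta_t\|>2$. Let $P_\theta$ be the kernel of the direction chain with the parameter frozen at $\theta$. Put

$$
h_\theta(u)=\mathbf H\theta+\beta\,\mathbb E_\theta\|g\|\,u,
$$

and let $\bar m(\theta)$ be its stationary mean.

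For $\|\theta\|\le2$, the proof of Lemma A.1 gives a uniform Doeblin bound. So $P_\theta$ is a uniform strict contraction on bounded functions modulo constants. Moreover, $P_\theta$ is Lipschitz in $\theta$ in total variation, because the Gaussian gradient law is. By the resolvent identity, the equation

$$
\Xi_\theta-P_\theta\Xi_\theta=h_\theta-\bar m(\theta)
$$

has a solution that is bounded and Lipschitz in $\theta$, and $\bar m$ is Lipschitz as well. For $t\ge2$,

$$
\begin{aligned}
m_t-\bar m(\theta_t)={}&\big[m_t-h_{\theta_t}(u_{t-1})\big]+\big[\Xi_{\theta_t}(u_t)-P_{\theta_t}\Xi_{\theta_t}(u_{t-1})\big]\\
&+\big[\Xi_{\theta_t}(u_{t-1})-\Xi_{\theta_t}(u_t)\big].
\end{aligned}
$$

The first two brackets are martingale differences with bounded variance. The third telescopes, and its partial sums are $O(1+\alpha\sum_t\|m_t\|)$. Over $O(1/\alpha)$ steps we therefore have

$$
\mathbb E\max_n\Big\|\alpha\sum_{t\le n}\big(m_t-\bar m(\theta_t)\big)\Big\|=O(\sqrt\alpha).
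$$

By Gronwall's inequality, the rescaled path converges in probability to the solution of $\dot\theta=-\bar m(\theta)$. The convergence is uniform on any bounded time interval on which that solution stays inside the open ball of radius $2$.

At $\theta=(0,xe)$ with $x>0$, the gradient has law (2) with $\epsilon=\mu\sqrt{1+x^2}$ and $s=x/\sqrt{1+x^2}$. By Lemma A.1, the solution stays on this ray and satisfies $\dot x=-\Gamma\mu x$. For small $\mu$, Theorem 4.1 gives $\Gamma\asymp\mu^{-2p}$ uniformly for $x\in[b/2,1]$. The solution thus crosses $x=b$ with nonzero speed, and

$$
\alpha T\longrightarrow\int_b^1\frac{dx}{\Gamma\mu x}\asymp\mu^{-(1-2p)}\log(1/b)
$$

in probability. ∎
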